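\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\TOL}{\mathrm{TOL}}
\newcommand{\EIG}{\mathrm{EIG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\di}{\,\mathrm{d}}

\begin{document}

\title[Nested integration at polylogarithmic cost]{Nested integration and expected information gain at polylogarithmic cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nested integrals $\int f\left(\int g(y,x)\di x\right)\di y$ are central to Bayesian experimental design, where they express the expected information gain (EIG). Bartuska, Liu, and Tempone showed that a double-loop median randomized quasi-Monte Carlo estimator converges super-polynomially for analytic integrands. For the EIG, they obtained an algebraic outer rate at a fixed noise level. We strengthen both results. First, the super-polynomial bound holds for Gevrey integrands with logarithmically many randomizations and, after Cauchy importance sampling, for the EIG. Second, under the same assumption on the model, we construct a deterministic estimator that computes the EIG to tolerance $\TOL$ with a number of operations polynomial in $\ell=\log(K/\TOL)$, where $K$ bounds the signal-to-noise ratio. Convergence is thus root-exponential, and the noise level enters only through its logarithm. The model need not be identifiable, and Gaussian priors are also covered. For a uniform prior in dimension $d_\theta$, the estimator uses $\cO(\ell^{d_\theta})$ model evaluations. This order is optimal among adaptive randomized methods when $\TOL\le\ell^{-3d_\theta}$. The construction also gives polylogarithmic cost for outer functions with kinks.

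\noindent\textbf{Keywords:} nested integration $\cdot$ expected information gain $\cdot$ median randomized quasi-Monte Carlo $\cdot$ small-noise limit

\noindent\textbf{AMS subject classifications:} 62F15 $\cdot$ 65C05 $\cdot$ 65D30 $\cdot$ 65Y20
\end{abstract}

\maketitle

\section{Introduction}

A nested integral applies a nonlinear function to one integral and integrates the result. Such quantities measure the value of an experiment~\cite{Rya03,Hua13}, the risk of a portfolio~\cite{Gor10}, and the value of information in health economics~\cite{Gil19}. Our main example is the expected information gain (EIG) of an experiment with additive Gaussian noise. The double-loop Monte Carlo estimator of~\cite{Rya03} reaches a tolerance $\TOL$ at cost $\cO(\TOL^{-3})$~\cite{Bec18}, and the multilevel estimator of~\cite{God20} lowers this to $\cO(\TOL^{-2})$. Faster algebraic rates follow from quasi-Monte Carlo rules~\cite{Kaa24} and, for general smooth nested integrals, from kernel quadrature~\cite{Che25}. Small noise is a separate difficulty because it concentrates the likelihood. It is commonly treated by the Laplace approximation~\cite{Lon13,Bec18}, which relies on a nondegenerate posterior mode.

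Pan and Owen~\cite{Pan23,Pan24} studied the median of independent randomized quasi-Monte Carlo (RQMC) estimates with $N$ linearly scrambled points. For analytic integrands in dimension $d$, its error is $\cO(N^{-c\log(N)/d})$ for every $c<c_*\coloneqq3\log(2)/\pi^2$. Bartuska, Liu, and Tempone~\cite{BLT26} took medians in both loops of a nested integral, which defines the double-loop median RQMC (DLmRQMC) estimator. Their Theorem~1 assumes analytic inner and outer integrands, in dimensions $d_2$ and $d_1$, and gives an error of order
\begin{equation}\label{eq:rate}
N^{-\frac{c}{d_1}\log(N)}+M^{-\frac{c}{d_2}\log(M)}
\end{equation}
for $N$ outer and $M$ inner points, with $\Theta(\log^2N)$ and $\Theta(\log^2M)$ randomizations. This rate corresponds to a cost of $\exp(\Theta(\sqrt{\log(1/\TOL)}))$. The EIG does not satisfy the hypothesis. For it, their Theorem~2 gives the outer rate $N^{-\alpha-3/2+\epsilon}$, where $\alpha$ is limited by the chosen Gaussian proposal, and a smaller constant in the inner exponent. They leave Gaussian priors and the small-noise limit open. We know of no earlier super-polynomial rate for the EIG of a general analytic model.

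We first recover the rate~\eqref{eq:rate} for the EIG and then go beyond it with a deterministic estimator. In fixed dimensions, we prove the following:
\begin{enumerate}
\item[(i)] the DLmRQMC estimator satisfies~\eqref{eq:rate} under weaker assumptions and with $\cO(\log N)$ and $\cO(\log M)$ randomizations (Theorem~\ref{thm:moment}); this covers the EIG, with $d_1$ equal to the data dimension (Theorem~\ref{thm:eig.median});
\item[(ii)] under the assumptions of~\cite[Theorem~1]{BLT26}, the whole distribution of the outer integrand can be computed at polylogarithmic cost, which covers outer functions with kinks (Theorem~\ref{thm:law});
\item[(iii)] the EIG of an analytic model can be computed at a cost polylogarithmic in both the tolerance and the noise level, for uniform and Gaussian priors (Theorem~\ref{thm:eig}, our main result);
\item[(iv)] the numbers of evaluations in (ii), and in (iii) for the uniform prior, are of optimal order for small tolerances (Theorem~\ref{thm:lower}).
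\end{enumerate}

Several ingredients come from earlier work. The entropy form of the EIG is used in~\cite{Kaa24}, polynomial surrogates in~\cite{Hua13}, and heavy-tailed RQMC proposals in~\cite{Ouy23}. The cotangent transform is mentioned without analysis in~\cite[Remark~2]{BLT26}. Our geometric tool, Lemma~\ref{lem:atlas}, is an approximate algorithmic variant of the complex cellular decomposition of Binyamini and Novikov~\cite{Bin19}. It draws on cylindrical decomposition~\cite{Col75}, doubling charts~\cite{Fri17}, and the use of valency as in~\cite[Lemma~3]{Bin19}. Elimination methods for non-nested integrals over semialgebraic sets appear in~\cite{Lai19,Say22}. Nesting requires, in addition, the inner integral as a function of the outer variable, in a form to which the construction can be applied again.

Section~\ref{sec:background} collects the known results that we use. Section~\ref{sec:nested} treats general nested integrals, and Section~\ref{sec:eig} treats the EIG. Lower bounds follow in Section~\ref{sec:lower} and remaining questions in Section~\ref{sec:conclusion}. Three lemmas are proved in the appendices.

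\section{Background}\label{sec:background}

We write $I[\varphi]$ for the integral of $\varphi$ over $[0,1]^d$. For $g$ on $[0,1]^{d_1}\times[0,1]^{d_2}$, the symbol $I[g]$ denotes the function $y\mapsto I[g(y,\cdot)]$. The Euclidean norm is $\|\cdot\|$, and $\|X\|_p=\E[|X|^p]^{1/p}$ for a random variable $X$. Constants $C$ may change from line to line. We use the analytic and Gevrey classes
\begin{align*}
\cA_d(A,\eta)&\coloneqq\{\varphi\in C^\infty([0,1]^d):\|\partial^\alpha\varphi\|_\infty\le A\,|\alpha|!\,\eta^{-|\alpha|}\text{ for all }\alpha\},\\
\cG_d(A)&\coloneqq\{\varphi\in C^\infty([0,1]^d):\|\partial^\alpha\varphi\|_\infty\le A^{|\alpha|+1}(|\alpha|!)^A\text{ for all }\alpha\}.
\end{align*}
The first is also used for vector-valued functions.

\subsection{Median randomized quasi-Monte Carlo estimator}
Let $\mu_M[\varphi]$ be the average of $\varphi$ over the first $M=2^m$ Sobol' points, after a random linear scrambling and a digital shift in infinite precision. Let $\hat\mu_M[\varphi]$ be the median of an odd number $R$ of independent copies. An interval that contains more than half of the copies contains the median.

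For $k\in\mathbb N_0^d$, let $\hat\varphi(k)$ be the Walsh coefficient, and let $\nu(k)$ be the sum of the positions of the nonzero binary digits in the components of $k$. We quote three facts from~\cite{Pan24}, for $\varphi\in C^\infty([0,1]^d)$.
\begin{enumerate}
\item[(F1)] $|\mu_M[\varphi]-I[\varphi]|\le\sum_{k\ne0}\delta_k|\hat\varphi(k)|$, where the $\delta_k\in\{0,1\}$ depend only on the scrambling and $\Prob(\delta_k=1)\le C2^{-m}$ (Theorem~1 and Corollary~1).
\item[(F2)] $|\hat\varphi(k)|\le2^{-\nu(k)}\|\partial^\alpha\varphi\|_\infty$ for some $\alpha$ with $|\alpha|\le\sqrt{2d\nu(k)}$ (Lemma~2, due to Yoshiki, and the proof of Theorem~2).
\item[(F3)] At most $C\exp(\pi\sqrt{dj/3})$ indices satisfy $\nu(k)=j$ (Theorem~7).
\end{enumerate}

\subsection{Chebyshev interpolation and cost model}
Let $\Pi_k$ denote tensor Chebyshev interpolation of degree $k$ in each variable. In one variable, its Lebesgue constant is at most $k+1$. Its error is at most $4B\varrho^{-k}/(\varrho-1)$ for a function that is holomorphic and bounded by $B$ in the Bernstein ellipse with parameter $\varrho$~\cite[Theorems~8.2 and~15.2]{Tre13}.

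Taylor expansion extends $\varphi\in\cA_d(A,\eta)$ holomorphically to all points within distance $\eta/2$ of the cube in the $1$-norm, with bound $2A$. We may therefore take $\varrho=1+\eta$, and interpolating one variable at a time gives
\begin{equation}\label{eq:cheb}
\|\varphi-\Pi_k\varphi\|_\infty\le8dA\eta^{-1}(k+1)^{d-1}(1+\eta)^{-k}.
\end{equation}
For vector-valued $\varphi$, apply this to inner products with unit vectors. We also use Bernstein's growth inequality for polynomials $P$ of degree at most $k$:
\begin{equation}\label{eq:growth}
|P(z)|\le(2|z|+1)^k\max_{[-1,1]}|P|,\qquad z\in\mathbb C.
\end{equation}

Costs refer to the real-number model~\cite{TWW88}. An \emph{operation} is an arithmetic operation, a comparison, or an evaluation of an elementary function. Polynomials are stored as dense lists of coefficients. For $n\ge2$, the exponent in $n^{\cO(1)}$ depends only on the dimensions.

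\section{Double-loop estimators and error bounds}\label{sec:nested}

\subsection{Estimator definition}
Let $w\ge0$ be a weight on $(0,1)^{d_1}$, and set $h\coloneqq w\,f(I[g])$. The DLmRQMC estimator of $I[h]$ from~\cite{BLT26} is
\begin{equation}\label{eq:estimator}
\hat I_{N,M}\coloneqq\operatorname*{med}_{1\le s\le S}\ \frac1N\sum_{n=1}^Nw(y^{(s,n)})\,f\left(\hat\mu_M[g(y^{(s,n)},\cdot)]\right).
\end{equation}
Here $S$ is odd, and the point sets $(y^{(s,n)})_n$ are independent randomizations of the first $N$ Sobol' points, with $N$ a power of two. The inner randomizations are independent of the outer ones. They may be drawn afresh for each $(s,n)$ or shared.

\subsection{$g$ and $f\circ I[g]$ of Gevrey class}

\begin{Assumption}[Weighted Gevrey regularity]\label{asu:gevrey}
There exist $A,M_1<\infty$ and a function $L\ge0$ on $(0,1)^{d_1}$ such that:
\begin{enumerate}
\item[(a)] for all $y$ and $M\ge M_1$, the numbers $z=I[g(y,\cdot)]$ and $\hat z=\hat\mu_M[g(y,\cdot)]$ satisfy $w(y)|f(\hat z)-f(z)|\le L(y)|\hat z-z|$ almost surely;
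\item[(b)] $L(y)g(y,\cdot)\in\cG_{d_2}(A)$ for all $y$;
\item[(c)] $h$ extends to an element of $\cG_{d_1}(A)$.
\end{enumerate}
\end{Assumption}

Assumptions~1--3 of~\cite{BLT26} imply Assumption~\ref{asu:gevrey} with $w=1$ and constant $L$. The next lemma follows the argument of~\cite[Theorem~2]{Pan24}, but uses the whole tail of the error distribution to reduce $R$. For analytic functions of one variable, $R$ of order $m$ already suffices in~\cite{Pan23}.

\begin{Lemma}[Upper quartile of the errors]\label{lem:quartile}
Let $\varphi\in\cG_d(A)$, $p\ge1$, $0<c<c_*$, and $R\ge2pm/d$. Let $e^*$ be the $\lceil R/4\rceil$th largest of $R$ independent copies of $|\mu_M[\varphi]-I[\varphi]|$. Then
\[
\|\hat\mu_M[\varphi]-I[\varphi]\|_p\le\|e^*\|_p\le M^{-\frac cd\log(M)}
\]
for all $M\ge M_0$, where $M_0$ depends only on $A$, $c$, and $d$.
\end{Lemma}

\begin{proof}
More than half of the errors are at most $e^*$, which gives the first inequality. Let $\lambda=c_*\log2<0.15$, and choose $\epsilon>0$ with $c<(1-\epsilon)c_*$. For one randomization, let $\nu_0$ be the least $\nu(k)$ with $k\ne0$ and $\delta_k=1$, and put $X=\sqrt{d\nu_0/\lambda}$. By (F1)--(F3),
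\[
|\mu_M[\varphi]-I[\varphi]|\le\sum_{j\ge\nu_0}2^{-j}e^{C\sqrt j\log(2j)}\le C2^{-(1-\epsilon)\lambda X^2/d}.
\]
Since $\pi\sqrt{\lambda/3}=\log2$, a union bound gives, for $x\le m$,
\[
\Prob(X\le x)\le Cm^22^{x-m}=2^{x-m'}/16,\qquad m'\coloneqq m-\log_2(16Cm^2).
\]
We may assume $0\le m'\le m$. Let $r=\lceil R/4\rceil$, let $X^*$ be the $r$th smallest of the $R$ values of $X$, and put $D=\max\{m'-X^*,0\}$. Because $\binom Rr\le16^r$, we have $\Prob(D\ge x)\le2^{-rx}$ for $x>0$. Moreover, $(X^*)^2\ge(m')^2-2mD$ and $2p\lambda m/d\le0.6r$. Hence
\[
\|e^*\|_p\le C2^{-(1-\epsilon)\lambda(m')^2/d}\,\E\left[2^{0.6rD}\right]^{1/p}\le2.5\,C2^{-(1-\epsilon)\lambda(m')^2/d}.
\]
The claim follows from $m'/m\to1$ and $2^{-\lambda m^2/d}=M^{-c_*\log(M)/d}$.
\end{proof}

\begin{Theorem}[Moment bound for Gevrey integrands]\label{thm:moment}
Let Assumption~\ref{asu:gevrey} hold, and let $p\ge1$ and $0<c<c_*$. There exist $N_0$ and $M_0$, depending only on $A$, $M_1$, $c$, and the dimensions, such that
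\[
\|\hat I_{N,M}-I[h]\|_p\le N^{-\frac c{d_1}\log(N)}+M^{-\frac c{d_2}\log(M)}
\]
whenever $N\ge N_0$, $M\ge M_0$, $S\ge2p\log_2(N)/d_1$, and $R\ge2p\log_2(M)/d_2$.
\end{Theorem}

\begin{proof}
The $s$th average in~\eqref{eq:estimator} differs from $I[h]$ by at most $O_s+D_s$, where
\begin{align*}
O_s&=\Big|\frac1N\sum_nh(y^{(s,n)})-I[h]\Big|,\\
D_s&=\frac1N\sum_nL(y^{(s,n)})\left|\hat\mu_M[g(y^{(s,n)},\cdot)]-I[g(y^{(s,n)},\cdot)]\right|.
\end{align*}
Fix $c'\in(c,c_*)$. Conditioning on the outer points and applying Lemma~\ref{lem:quartile} to $L(y)g(y,\cdot)$ gives $\|D_s\|_p\le M^{-c'\log(M)/d_2}$.

Let $\bar D$ be the mean of the $D_s$, and let $e^*$ be the $\lceil S/4\rceil$th largest $O_s$. Fewer than $S/4$ indices satisfy $O_s>e^*$, and fewer than $S/4$ satisfy $D_s>4\bar D$. More than half of the averages, and hence their median, are thus within $e^*+4\bar D$ of $I[h]$. Lemma~\ref{lem:quartile} applied to $h$ bounds $\|e^*\|_p$. The factor $4$ is absorbed for large $M$ because $c'>c$.
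\end{proof}

\subsection{$f$ and $g$ piecewise polynomial}
The deterministic estimator cuts the domain into polynomial images of a cube. We define an \emph{atlas} recursively. In dimension zero, it consists of one trivial chart. An atlas in dimension $d$ is obtained from one in dimension $d-1$ by attaching to each chart $\psi'$ finitely many charts
\[
\psi(u,v)=\left(\psi'(u),\,a(u)+b(u)v\right),\qquad(u,v)\in(-1,1)^{d-1}\times(-1,1).
\]
Here $a$ and $b$ are real polynomials with $b>0$ on $(-1,1)^{d-1}$. For each $u$, the intervals $(a(u)-b(u),a(u)+b(u))$ attached to $\psi'$ must be disjoint subsets of $(0,1)$. The charts are then injective, their images are disjoint, and their Jacobian determinants $J_\psi$ are polynomials with values in $(0,1]$. Let $\D_r^d\subset\mathbb C^d$ be the open polydisc of radius $r$ about the origin.

\begin{Lemma}[Atlas avoiding the zeros of a polynomial]\label{lem:atlas}
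Let $Q\ne0$ be a real polynomial in $d$ variables of degree at most $n$, where $n\ge2$. With $n^{\cO(1)}$ operations, one can compute an atlas whose images cover $(0,1)^d$ up to measure $d2^{-n}$ and such that $Q\circ\psi$ has no zero in $\D_2^d$ for any chart $\psi$.
\end{Lemma}

Appendix~\ref{app:atlas} contains the proof. The cost does not depend on the size of the coefficients of $Q$, which is the reason for robustness to small noise.

We call a function \emph{piecewise polynomial of size $n$} if it is bounded by $2^n$ on its domain and is given as a sum of at most $n$ terms of the following form. Each term is a polynomial times at most $n$ indicators $\one\{Q>0\}$ or $\one\{Q\ge0\}$, and all polynomials involved have degree at most $n$.

\begin{Lemma}[Nested integration of piecewise polynomials]\label{lem:nested}
Let $\gamma$ be piecewise polynomial of size $n\ge2$ on $[0,1]^{d_1}\times[0,1]^{d_2}$, where $d_1\ge0$. Each of the following takes $n^{\cO(1)}$ operations.
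\begin{enumerate}
\item[(a)] One can compute an atlas in dimension $d_1$ and polynomials $U_\psi$ such that $\|U-I[\gamma]\|_{L^1}\le2^{-n}$. Here $U$ is defined by $U\circ\psi=U_\psi$ on the images of the charts and by $U=0$ elsewhere.
\item[(b)] If $f$ is piecewise polynomial of size $n$ on $\R$ and $f(0)=0$, one can compute $I[f(U)]$ to within $2^{-n}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Apply Lemma~\ref{lem:atlas}, with parameter $n^3+2n+d_1+d_2$, to the product of the nonzero polynomials in the indicators of $\gamma$. The uncovered measure is at most $2^{-2n}$. On each chart, the indicators are constant and can be read off at the center. Thus $\gamma$ composed with the chart is a known polynomial.

Each chart has the form $(u,v)\mapsto(\psi(u),\chi(u,v))$, where $\psi$ belongs to the underlying atlas in dimension $d_1$. Summing over the charts above $\psi$, define the polynomial
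\[
U_\psi(u)\coloneqq\sum_\chi\int_{(-1,1)^{d_2}}\gamma\left(\psi(u),\chi(u,v)\right)\det\partial_v\chi(u,v)\di v.
\]
Then $U(y)$ is the integral of $\gamma(y,\cdot)$ over the covered part of the fiber above $y$. Fubini's theorem gives $\|U-I[\gamma]\|_{L^1}\le2^n2^{-2n}$.

(b) We have $I[f(U)]=\sum_\psi\int_{(-1,1)^{d_1}}f(U_\psi)J_\psi\di u$. There are $n^{\cO(1)}$ terms, and each integrand is piecewise polynomial of size $n^{\cO(1)}$. Rescale the cube and apply (a) to each term, with no outer variable and with a size parameter $n^{\cO(1)}$ so large that the errors sum to at most $2^{-n}$.
\end{proof}

\subsection{$g$ analytic, outer function Lipschitz}

\begin{Assumption}[Analytic integrands]\label{asu:analytic}
The function $f$ is Lipschitz on a known closed interval containing the range of $I[g]$. Moreover, $g(y,\cdot)\in\cA_{d_2}(A,\eta)$ for all $y$, and $h=f(I[g])\in\cA_{d_1}(A,\eta)$.
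\end{Assumption}

This is the setting of~\cite[Theorem~1]{BLT26}.

\begin{Theorem}[Distribution of the outer integrand]\label{thm:law}
Let Assumption~\ref{asu:analytic} hold, let $\TOL\le1/8$, and put $\ell=\log(1/\TOL)$. With $\cO(\ell^{d_1+d_2})$ evaluations of $f$ and $g$ and $\cO(\ell^\kappa)$ operations, a deterministic algorithm computes a piecewise polynomial $\Psi$ such that
\[
\Big|I[\varphi(h)]-\varphi(-A)-\int_{-A}^A\varphi'(t)\Psi(t)\di t\Big|\le\TOL
\]
for all $1$-Lipschitz $\varphi$ simultaneously. The exponent $\kappa$ depends only on the dimensions. The implied constants also depend on $A$, $\eta$, and the Lipschitz constant of $f$.
\end{Theorem}

\begin{proof}
At each outer Chebyshev node $y$, compute $I[\Pi_kg(y,\cdot)]$, project it onto the interval in Assumption~\ref{asu:analytic}, and apply $f$. Let $\tilde h$ interpolate these values. By~\eqref{eq:cheb} and the bound on the Lebesgue constant,
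\[
\|h-\tilde h\|_\infty\le C(k+1)^{d_1+d_2}(1+\eta)^{-k}\le\TOL/2
\]
for some $k=\cO(\ell)$. Apply Lemma~\ref{lem:nested}(a) to $\one\{\tilde h(y)>t\}$, with inner variable $y$, rescaled outer variable $t\in[-A,A]$, and size $\cO(\ell)$. One-dimensional charts are affine, so the result is a piecewise polynomial $\Psi(t)$. We can make its $L^1$ error at most $\TOL/2$.

Since $\int|\one\{h>t\}-\one\{\tilde h>t\}|\di t\le|h-\tilde h|$, the function $\Psi$ is within $\TOL$ of $t\mapsto I[\one\{h>t\}]$ in $L^1(-A,A)$. To conclude, integrate the identity $\varphi(h)=\varphi(-A)+\int_{-A}^A\varphi'(t)\one\{h>t\}\di t$ over $y$.
\end{proof}

\begin{Remark}[Outer functions with kinks]
For $\varphi(z)=z$, the classical product rule $I[\tilde h]$ suffices, and we claim no novelty in that case. Taking instead $f(z)=z$ and $\varphi(z)=\max\{z,0\}$ gives polylogarithmic cost for $I[\max\{I[g],0\}]$ with analytic $g$. Here the outer integrand need not be differentiable, and nothing is assumed about the zero set of $I[g]$.
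\end{Remark}

\section{Expected information gain estimation}\label{sec:eig}

\subsection{Definition and notation}
The data are $G(\theta)+\varepsilon\in\R^{d_y}$, where $\theta\in\R^{d_\theta}$ has prior $\pi_0$ and $\varepsilon\sim\mathcal N(0,\Sigma)$ is independent of $\theta$. Put $F=\Sigma^{-1/2}G$. Then $\EIG(F)$ is the mutual information between $\theta$ and $F(\theta)+Z$, where $Z$ has the standard Gaussian density $\phi$. Let $\omega(z)=-z\log z$ on $(0,1]$ and $\omega=0$ elsewhere. Writing mutual information as a difference of entropies gives
\begin{equation}\label{eq:entropy}
\EIG(F)=\int_{\R^{d_y}}\omega(\rho_F(v))\di v-\frac{d_y}2\log(2\pi e),
\end{equation}
where $\rho_F(v)=\int\phi(v-F(\theta))\,\pi_0(\mathrm d\theta)$ is the evidence. Since $\int(\omega')^2=1$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:holder}
|\omega(z)-\omega(z')|\le|z-z'|^{1/2},\qquad z,z'\in\R.
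\end{equation}

\begin{Assumption}[Analytic model]\label{asu:model}
For known $K\ge1$, $\eta>0$, and $\beta\ge0$, one of the following holds:
\begin{enumerate}
\item[(U)] $\pi_0$ is uniform on $[0,1]^{d_\theta}$, and $F\in\cA_{d_\theta}(K,\eta)$;
\item[(G)] $\pi_0$ is standard Gaussian, and $\|\partial^\alpha F(\theta)\|\le Ke^{\beta\|\theta\|}|\alpha|!\,\eta^{-|\alpha|}$ for all $\theta$ and $\alpha$.
\end{enumerate}
\end{Assumption}

Assumption~4 of~\cite{BLT26}, namely $G\in\cA_{d_\theta}(A_G,\eta)$, gives case (U) with $K=\max\{1,A_G\|\Sigma^{-1/2}\|\}$. Thus $K$ grows like the reciprocal of the noise level. Repeating the experiment $N_e$ times multiplies $K$ by $\sqrt{N_e}$, because the sample mean is sufficient.

\subsection{Importance sampling}
In case (U), we sample $v$ from a product Cauchy distribution. For $y\in(0,1)^{d_y}$, let $T(y)=(-\cot(\pi y_i))_i$ and
\begin{equation}\label{eq:cauchy}
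f=\omega,\qquad g(y,x)=\phi(T(y)-F(x)),\qquad w(y)=\prod_{i=1}^{d_y}\pi\left(1+T_i(y)^2\right).
\end{equation}
As $w$ is the Jacobian determinant of $T$, the integral in~\eqref{eq:entropy} equals $I[h]$.

\begin{Lemma}[Gevrey regularity of the EIG integrands]\label{lem:gevrey}
In case (U), the functions~\eqref{eq:cauchy} satisfy Assumption~\ref{asu:gevrey} with $d_1=d_y$, $d_2=d_\theta$, and $M_1=1$. The constant $A$ depends only on $K$, $\eta$, and the dimensions.
\end{Lemma}

The proof is in Appendix~\ref{app:gevrey}.

\begin{Theorem}[Super-polynomial convergence for the EIG]\label{thm:eig.median}
In case (U), let $\hat I_{N,M}$ be the estimator~\eqref{eq:estimator} for the functions~\eqref{eq:cauchy}. Let $p\ge1$, $0<c<c_*$, $S\ge2p\log_2(N)/d_y$, and $R\ge2p\log_2(M)/d_\theta$. For all sufficiently large $N$ and $M$,
\[
\Big\|\hat I_{N,M}-\frac{d_y}2\log(2\pi e)-\EIG(F)\Big\|_p\le N^{-\frac c{d_y}\log(N)}+M^{-\frac c{d_\theta}\log(M)}.
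\]
\end{Theorem}

\begin{proof}
Combine~\eqref{eq:entropy}, Lemma~\ref{lem:gevrey}, and Theorem~\ref{thm:moment}.
\end{proof}

\subsection{Arbitrary noise level}
The thresholds in Theorem~\ref{thm:eig.median} depend on $K$, since the inner points must resolve likelihood peaks whose width can be of order $1/K$. The charts of Lemma~\ref{lem:atlas} adapt to these peaks, whatever their shape. To use them, we first replace the model by a polynomial.

\begin{Lemma}[Stability of the EIG]\label{lem:stability}
If $F,\tilde F\in L^2(\pi_0)$ and $\epsilon=\|F-\tilde F\|_{L^2(\pi_0)}$, then
\[
|\EIG(F)-\EIG(\tilde F)|\le\epsilon\|F\|_{L^2(\pi_0)}+2\epsilon^2.
\]
\end{Lemma}

Bounds of this type are known~\cite{Pol16}. Appendix~\ref{app:stability} gives a short proof.

\begin{Theorem}[Polylogarithmic cost at every noise level]\label{thm:eig}
Let Assumption~\ref{asu:model} hold, let $\TOL\le1/8$, and put $\ell=\log(K/\TOL)$. A deterministic algorithm computes $\EIG(F)$ to within $\TOL$ using $\cO(\ell^\kappa)$ operations. It evaluates the model $\cO(\ell^{d_\theta})$ times in case (U) and $\cO(\ell^{3d_\theta/2})$ times in case (G). The exponent $\kappa$ depends only on $d_\theta$ and $d_y$, and the implied constants only on $d_\theta$, $d_y$, $\eta$, and $\beta$.
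\end{Theorem}

\begin{proof}
We make four approximations, each with error at most $\TOL/4$. No constant in this proof depends on $K$. Note that $K$ and $1/\TOL$ are at most $e^\ell$.

\emph{Step 1: Surrogate.} In case (U), let $\Omega=[0,1]^{d_\theta}$. In case (G), let $\Omega=[-\tau,\tau]^{d_\theta}$ with $\tau=C\sqrt\ell$, so that
\[
\pi_0(\Omega^c)\le2d_\theta e^{-\tau^2/2},\qquad\|F\one_{\Omega^c}\|_{L^2(\pi_0)}\le CK\pi_0(\Omega^c)^{1/4}.
\]
Let $\tilde F$ be the Chebyshev interpolant of $F$ of degree $k$ on $\Omega$, extended by zero. In case (G), rescaling $\Omega$ to the unit cube places $F$ in $\cA_{d_\theta}(e^{\cO(\ell)},\eta/(2\tau))$. By~\eqref{eq:cheb}, we can make both the uniform error on $\Omega$ and $\|F-\tilde F\|_{L^2(\pi_0)}$ smaller than any fixed multiple of $\TOL/K$. This requires $k=\cO(\ell)$ in case (U) and $k=\cO(\ell^{3/2})$ in case (G).

Since $\|F\|_{L^2(\pi_0)}\le CK$, Lemma~\ref{lem:stability} gives $|\EIG(F)-\EIG(\tilde F)|\le\TOL/4$. Also, $\|\tilde F\|_\infty\le K_1$ for a known $K_1=e^{\cO(\ell)}$. The model is evaluated only at the $(k+1)^{d_\theta}$ interpolation nodes.

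\emph{Step 2: Prior tail.} We have $\rho_{\tilde F}=\rho_0+\pi_0(\Omega^c)\phi$, where
\[
\rho_0(v)=\int_\Omega e^{-\Lambda(v,\theta)}\di\theta
\]
and $e^{-\Lambda}$ is the product of $\phi(v-\tilde F(\theta))$ and the prior density. In both cases, $\Lambda$ is a nonnegative polynomial of degree $\cO(k)$. By~\eqref{eq:holder}, replacing $\rho_{\tilde F}$ by $\rho_0$ changes the integral in~\eqref{eq:entropy} by at most $\pi_0(\Omega^c)^{1/2}\int\sqrt\phi$. This vanishes in case (U). In case (G), it is at most $\TOL/4$ if the constant in $\tau$ is large.

\emph{Step 3: Data tail.} For $\|v\|\ge2K_1$, we have $\rho_0(v)\le e^{-\|v\|^2/8}$ and thus $0\le\omega(\rho_0(v))\le e^{-\|v\|^2/16}$. Restricting the integral to $\mathcal B=[-B,B]^{d_y}$ with $B=2K_1+C\ell$ therefore changes it by at most $\TOL/4$. The volumes $|\mathcal B|$ and $|\Omega|$ are $e^{\cO(\ell)}$.

\emph{Step 4: Piecewise polynomial approximation.} Let $n\ge2$, and let $\mathcal T$ be the Taylor polynomial of $e^{-s}$ at zero of degree $6n$. Its error on $[0,n]$ is at most $n^{6n+1}/(6n+1)!\le2^{-n}$. Hence
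\[
\gamma\coloneqq\mathcal T(\Lambda)\,\one\{\Lambda<n\}\quad\text{satisfies}\quad|\gamma-e^{-\Lambda}|\le2^{-n}.
\]
On each interval $(2^{-j},2^{1-j}]$, $1\le j\le2n$, let $\tilde\omega$ be a Taylor polynomial of $\omega$ about the midpoint $z_j$. Set $\tilde\omega=0$ elsewhere. The function $z\log z$ is bounded on the discs $|z-z_j|<z_j$ uniformly in $j$, and $|z-z_j|\le z_j/3$ on the interval. Together with~\eqref{eq:holder} near zero, this shows that degree $\cO(n)$ gives $|\omega-\tilde\omega|\le2^{-n}$ on $\R$.

Rescale $\mathcal B\times\Omega$ to the unit cube, so that $\rho_0=I[|\Omega|e^{-\Lambda}]$ and the remaining integral is $|\mathcal B|\,I[\omega(\rho_0)]$. Apply Lemma~\ref{lem:nested} to $|\Omega|\gamma$ and $\tilde\omega$, with a size parameter of order $nk$. We obtain $U$ with $\|U-\rho_0\|_{L^1}\le(|\Omega|+1)2^{-n}$ and a number $V$ within $2^{-n}$ of $I[\tilde\omega(U)]$. By~\eqref{eq:holder} and Jensen's inequality,
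\[
|\mathcal B|\,\big|V-I[\omega(\rho_0)]\big|\le|\mathcal B|\left(2^{1-n}+\sqrt{(|\Omega|+1)2^{-n}}\right).
\]
This is at most $\TOL/4$ for some $n=\cO(\ell)$. The algorithm returns $|\mathcal B|V-\frac{d_y}2\log(2\pi e)$ after $(nk)^{\cO(1)}$ operations.
\end{proof}

\begin{Remark}[Scope of the cost bound]
Theorem~\ref{thm:eig} allows multimodal posteriors, posteriors concentrated near singular sets, and models whose Jacobian changes rank. It is a complexity result in exact arithmetic. The elimination in Lemma~\ref{lem:atlas} raises degrees to a fixed power once per dimension, so $\kappa$ is large, and we do not propose this algorithm for practical use as it stands.
\end{Remark}

\section{Lower bounds}\label{sec:lower}

We consider measurable algorithms that may be randomized and may choose their evaluation points adaptively. Such an algorithm is \emph{accurate} if, for every admissible input, its error is at most $\TOL$ with probability at least $3/4$. A root mean squared error of at most $\TOL/2$ implies this.

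\begin{Theorem}[Optimal number of evaluations]\label{thm:lower}
Suppose that an accurate algorithm uses at most $n$ evaluations. There exist $c_0,\ell_0>0$, independent of $K$ and $\TOL$, with the following properties.
\begin{enumerate}
\item[(a)] For $I[h]$ under Assumption~\ref{asu:analytic}, already with $f(z)=z$, we have $n\ge c_0\ell^{d_1+d_2}$ if $\ell=\log(1/\TOL)\ge\ell_0$.
\item[(b)] For the EIG in case (U), we have $n\ge c_0\ell^{d_\theta}$ if $\ell=\log(K/\TOL)\ge\ell_0$ and $\TOL\le\ell^{-3d_\theta}$.
\end{enumerate}
\end{Theorem}

\begin{proof}
We use Bakhvalov's method of averaging over a random input; see~\cite{TWW88}. Let $d=d_1+d_2$ in (a) and $d=d_\theta$ in (b). Put $k=2\lfloor c_1\ell\rfloor$ for a small constant $c_1>0$, and $D=(k+1)^d$. Let $L_0=1,L_1,\dots,L_{D-1}$ be the orthonormal tensor Legendre polynomials on $[0,1]^d$ of degree at most $k$ in each variable. Since $\sum_jL_j^2\le D^2$, their span satisfies $\|P\|_\infty\le D\|P\|_{L^2}$.

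Let $P_\xi=\sum_j\xi_jL_j$ with independent standard Gaussian $\xi_j$, omitting $j=0$ in (b). The event $\mathcal E=\{\|\xi\|^2\le16D\}$ has probability at least $15/16$. On $\mathcal E$, inequality~\eqref{eq:growth} and Cauchy's estimates give
\begin{equation}\label{eq:admissible}
\|P_\xi\|_\infty\le4D^{3/2},\qquad P_\xi\in\cA_d\left(4D^{3/2}(3+4\eta)^{dk},\eta\right).
\end{equation}
The input will be a multiple of $P_\xi$ that is admissible on $\mathcal E$. On other inputs, we allow at most $n$ evaluations and assign the output zero if there is none. The probability that $\mathcal E$ occurs and the error is at most $\TOL$ is then at least $45/64>1/2$.

Fix the internal randomness of the algorithm. Each evaluation is a linear functional of $\xi$, chosen from the earlier values. Let $\mathcal K$ be the common kernel of these functionals. By induction on their number, given the observed values, the component of $\xi$ orthogonal to $\mathcal K$ is known and the component in $\mathcal K$ is standard Gaussian.

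(a) Take $g=2D\,\TOL\,P_\xi$. By~\eqref{eq:admissible}, it is admissible on $\mathcal E$ for small $c_1$ and large $\ell$. If $n<(k/2+1)^d$, some $P\ne0$ of degree at most $k/2$ in each variable vanishes at all evaluation points. The coefficient vector of $P^2$ lies in $\mathcal K$. Hence the conditional standard deviation of $\xi_0$ is at least
\[
\frac{\|P\|_{L^2}^2}{\|P^2\|_{L^2}}\ge\frac{\|P\|_{L^2}}{\|P\|_\infty}\ge\frac1D.
\]
Thus $I[h]=2D\,\TOL\,\xi_0$ is within $\TOL$ of the output with conditional probability at most $1/\sqrt{2\pi}<1/2$, a contradiction.

(b) Take $F=(X,0,\dots,0)$ with $X=\sqrt{8\,\TOL}\,P_\xi$. Since $\sqrt\TOL/K\le e^{-\ell/2}$, it is admissible on $\mathcal E$ for small $c_1$ and large $\ell$. We have $I[X]=0$ and $\sigma^2\coloneqq I[X^2]=8\,\TOL\|\xi\|^2$. Because $\TOL\,D^3\le(3c_1)^{3d}$, a small $c_1$ also ensures that $|X|\le1$ and $\sigma^4\le\TOL$ on $\mathcal E$.

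Now $\EIG(F)=\sigma^2/2-D_{\rm KL}(\rho_F\,\|\,\phi)$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we obtain
\[
0\le D_{\rm KL}(\rho_F\,\|\,\phi)\le\int\frac{\rho_F^2}\phi-1=\iint e^{X(\theta)X(\theta')}\di\theta\di\theta'-1\le\sigma^4.
\]
On $\mathcal E$, an error of at most $\TOL$ therefore places $\|\xi\|^2$ in an interval of length one determined by the output. If $n\le D-3$, then $\dim\mathcal K\ge2$. Conditionally, $\|\xi\|^2$ is then a known number plus a chi-squared variable with at least two degrees of freedom, whose density is at most $1/2$. This is again a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We extended the super-polynomial bound for the DLmRQMC estimator to weighted Gevrey integrands, and thereby to the EIG. We then showed that the EIG of an analytic model can be computed at a cost polylogarithmic in the tolerance and the noise level. For uniform priors and $\TOL\le\ell^{-3d_\theta}$, the required number of model evaluations is of exact order $\ell^{d_\theta}$, where $\ell=\log(K/\TOL)$.

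The smallest possible exponent $\kappa$ remains unknown, as does the optimal number of evaluations for Gaussian priors. We have not studied rounding errors or performed numerical experiments. A numerically stable replacement for the elimination step would be the main requirement for a practical small-noise estimator.

\appendix

\section{Construction of the atlas}\label{app:atlas}

\begin{proof}[Proof of Lemma~\ref{lem:atlas}]
We use induction on $d$. For $d=0$, the polynomial is a nonzero constant and there is nothing to do. For $d\ge1$, write the variables as $(z,t)$, with $t$ the last one.

\emph{Step 1: Elimination.} Let $P(z,t)=t(t-1)Q(z,t)$ have degree $m\le n+2$ in $t$ and leading coefficient $q(z)$. Define the resultants
\[
H(z,s)=\operatorname{Res}_t\big(P(z,t),P(z,2s-t)\big),\qquad E(z,s)=\operatorname{Res}_t\big(H(z,t),H(z,t+s)\big).
\]
Suppose that $q(z)\ne0$, and let $r_i$ and $b_i$ be the roots of $P(z,\cdot)$ and $H(z,\cdot)$, with multiplicity. Up to nonzero factors independent of $s$,
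\[
H(z,s)=\prod_{i,j}(2s-r_i-r_j),\qquad E(z,s)=\prod_{i,j}(s+b_i-b_j).
\]
In particular, the roots of $H(z,\cdot)$ include the $r_i$ and, for real $z$, their real parts.

Both resultants are Sylvester determinants, so evaluation on a grid and interpolation compute them in $n^{\cO(1)}$ operations. Let $E_*(z)$ be the lowest coefficient of $E$ in $s$ that is not the zero polynomial. Apply the induction hypothesis to $qE_*$ with parameter $\max\{n,\deg(qE_*)\}=n^{\cO(1)}$.

\emph{Step 2: Holomorphic roots.} Fix a chart $\psi'$ of the resulting atlas. For $u\in\D_2^{d-1}$, write $H_u=H(\psi'(u),\cdot)$ and $P_u=P(\psi'(u),\cdot)$. Their degrees are constant, so their roots depend continuously on $u$. The order of vanishing of $E(\psi'(u),\cdot)$ at zero is also constant. It equals the sum of the squared multiplicities of the roots of $H_u$, which would drop if a multiple root split. Locally, each root therefore has a constant multiplicity $\mu$. It is a simple root of the derivative $H_u^{(\mu-1)}$ and hence holomorphic.

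Since the polydisc is simply connected, the distinct roots are given by holomorphic functions on it, which we call \emph{branches}. No two branches agree at any point, so every continuous selection of a root is a branch. This has three consequences.
\begin{itemize}
\item The constants $0$ and $1$ are branches.
\item If $b$ is a branch, so is $u\mapsto\overline{b(\bar u)}$. Hence a branch that is real at one real point is real at all real points.
\item A branch that is a root of $P_u$ for one $u$ is so for all $u$. Indeed, the set of such $u$ is closed, and it is open by continuity of the roots of $P_u$.
\end{itemize}

\emph{Step 3: Subdivision.} Let $\Delta$ be the difference of two distinct branches. Let $p_0=n^{\cO(1)}$ bound the degree of $E(\psi'(u),s)$ for all charts. Fix $u\in\D_{3/2}^{d-1}$ and a coordinate vector $e_i$, and put $\chi(\zeta)=\Delta(u+\zeta e_i/2)$ for $|\zeta|<1$.

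The nonzero polynomial $E(\psi'(u+\zeta e_i/2),s)$ vanishes for $s=\chi(\zeta)$, and so does one of its irreducible factors. If $\chi$ is not constant, this factor is not divisible by any $s-s_0$. Hence $\chi$ takes each value at no more than $p_0$ points. As $\chi$ has no zero, $\log\chi$ is holomorphic. Its image contains no disc of radius greater than $\pi p_0$, since such a disc contains $p_0+1$ points with the same exponential. By Bloch's theorem, the image contains a disc of radius $c_B|(\log\chi)'(0)|$, with an absolute constant $c_B>0$. Therefore $|\partial_i\log\Delta|\le Cp_0$ on $\D_{3/2}^{d-1}$.

Let $r_0=4\cdot10^d$. Cut $(-1,1)^{d-1}$ into $J^{d-1}$ congruent cubes with centers $u_0$, where $J=\lceil C'p_0\rceil$. Replace each $\psi'$ by the charts $u\mapsto\psi'(u_0+u/J)$. These form an atlas with the same image up to a null set. For large $C'$, the branches of each new chart are holomorphic on $\D_{r_0}^{d-1}$, and all their differences satisfy
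\begin{equation}\label{eq:frozen}
|\Delta(u)-\Delta(0)|\le|\Delta(0)|/20,\qquad u\in\D_{r_0}^{d-1}.
\end{equation}
From now on, $\psi'$ denotes a new chart.

\emph{Step 4: Approximation of the real roots.} Let $0=a_0,a_1,\dots,a_{j_0}=1$, where $j_0\le m^2$, be the branches whose values at $u=0$ lie in $[0,1]$, in increasing order. By Step~2, for every $u\in[-1,1]^{d-1}$ they list the distinct roots of $H_u$ in $[0,1]$ in increasing order. By~\eqref{eq:frozen}, $|a_j|\le2$ on $\D_{r_0}^{d-1}$. The Taylor polynomial of $a_j$ of degree $k$ in each variable thus has error at most $C(2/r_0)^k$ on $\D_2^{d-1}$.

At the Chebyshev nodes of degree $k$ in $[-1,1]^{d-1}$, compute $a_j$ to within $(2/r_0)^k$. This takes $\cO(k)$ bisection steps, each of which counts distinct real roots by a Sturm sequence~\cite{BPR06}. Let $\tilde a_j$ interpolate the computed values. By the bound on the Lebesgue constant and~\eqref{eq:growth}, it differs from the Taylor polynomial on $\D_2^{d-1}$ by at most
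\[
C(k+1)^{d}5^{dk}(2/r_0)^k\le C2^{-k}.
\]
Put $\tau=2^{-n}/(3m^2)$. Some $k=\cO(n)$ gives
\begin{equation}\label{eq:walls}
|\tilde a_j-a_j|\le\tau^2/100\quad\text{on }\D_2^{d-1}.
\end{equation}

\emph{Step 5: The charts.} Let $w_j=a_{j+1}-a_j$ and $\tilde w_j=\tilde a_{j+1}-\tilde a_j$. Keep the index $j$ if $\tilde w_j(0)\ge2\tau$, in which case $w_j(0)\ge\tau$. Partition $(\tau,1-\tau)$, up to endpoints, into $\cO(n)$ geometrically graded intervals $(\lambda-\sigma,\lambda+\sigma)$ with $\sigma\le\min\{\lambda,1-\lambda\}/20$. For each kept $j$ and each interval, attach the chart
\[
\psi(u,v)=\big(\psi'(u),\tilde t(u,v)\big),\qquad\tilde t(u,v)=\tilde a_j(u)+(\lambda+\sigma v)\tilde w_j(u).
\]
Let $t(u,v)$ be the same expression with $a_j$ and $w_j$. By~\eqref{eq:walls}, $|\tilde t-t|\le\tau^2/50$ on $\D_2^d$.

For $(u,v)\in(-1,1)^d$, inequality~\eqref{eq:frozen} shows that $t$ lies between $a_j(u)$ and $a_{j+1}(u)$, at distance at least $0.95\tau^2$ from both. Hence $a_j<\tilde t<a_{j+1}$. Also $\tilde w_j>0$, so the charts form an atlas.

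A discarded index leaves a length $w_j(u)\le3\tau$ of the fiber uncovered. A kept index leaves $w_j-(1-2\tau)\tilde w_j\le3\tau$. Each fiber thus loses at most $3\tau m^2=2^{-n}$. With the induction hypothesis, the total uncovered measure is at most $d2^{-n}$. All steps take $n^{\cO(1)}$ operations.

\emph{Step 6: Absence of zeros.} Let $(u,v)\in\D_2^d$. Every root of $Q(\psi'(u),\cdot)$ has the form $r(u)$, where $r$ is a branch and $r(0)$ is a root of $P(\psi'(0),\cdot)$. Suppose that $\lambda\le1/2$. The other case is symmetric, with $a_{j+1}$ in place of $a_j$. Put
\[
\xi=\lambda w_j(0)\ge\tau^2,\qquad\zeta=r(0)-a_j(0).
\]
The real part of $r(0)$ is a root of $H(\psi'(0),\cdot)$, so it is not strictly between $a_j(0)$ and $a_{j+1}(0)$. Thus either $\operatorname{Re}\zeta\le0$ or $|\zeta|\ge2\xi$. In both cases, $|\xi-\zeta|\ge(\xi+|\zeta|)/3$.

By~\eqref{eq:frozen} and $|\sigma v|\le\lambda/10$,
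\[
|t(u,v)-a_j(u)-\xi|\le\xi/6,\qquad|r(u)-a_j(u)-\zeta|\le|\zeta|/6.
\]
Consequently, $|t-r|\ge\xi/6\ge\tau^2/6>|\tilde t-t|$. Hence $\tilde t(u,v)\ne r(u)$, and $Q(\psi(u,v))\ne0$.
\end{proof}

\section{Gevrey regularity of the EIG integrands}\label{app:gevrey}

\begin{proof}[Proof of Lemma~\ref{lem:gevrey}]
Constants may depend on $K$, $\eta$, and the dimensions. Write $v=T(y)$. All values of $g(y,\cdot)$, and hence its integral and its median estimate, lie in the interval $[(2\pi)^{-d_y/2}e^{-(\|v\|+K)^2/2},1]$. There, $|\omega'|\le C(1+\|v\|^2)$. Thus (a) holds with $L(y)=C(1+\|v\|^2)w(y)$.

For complex $x$ within distance $\eta/2$ of the cube in the $1$-norm, we have $\|F(x)\|\le2K$ and
\[
|g(y,x)|\le\exp\left(-\|v\|^2/2+2K\|v\|+2K^2\right).
\]
Since $L(y)$ is a polynomial in $v$, the product $L(y)g(y,x)$ is bounded uniformly in $y$. Cauchy's estimates give (b).

For (c), write $\rho_F=\phi J$ with $J(z)=\int\exp(z\cdot F(x)-\|F(x)\|^2/2)\di x$. Let $z=a+ib$ with $\|b\|<1/K$. The integrand has argument in $[-1,1]$, so
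\[
\cos(1)J(a)\le\operatorname{Re}J(z)\le|J(z)|\le J(a),\qquad|\log J(a)|\le K\|a\|+K^2/2.
\]
Hence $\omega(\rho_F)=-\phi J(\log\phi+\log J)$ extends holomorphically to this tube. Its product with $\prod_i\pi(1+z_i^2)$ is bounded by $Ce^{-\|a\|^2/4}$.

The addition formula for the tangent gives
\[
T_i(y+\delta)-v_i=\frac{(1+v_i^2)\tan(\pi\delta_i)}{1-v_i\tan(\pi\delta_i)}.
\]
Thus $\|T(y+\delta)-v\|<1/K$ for complex $\delta$ with $\max_i|\delta_i|\le1/(C(1+\|v\|^2))$. On this polydisc, $|h(y+\delta)|\le Ce^{-\|v\|^2/8}$. Cauchy's estimates and $s^je^{-s/8}\le8^jj!$ yield
\[
|\partial^\alpha h(y)|\le C^{|\alpha|+1}\alpha!\,(1+\|v\|^2)^{|\alpha|}e^{-\|v\|^2/8}\le C^{|\alpha|+1}(|\alpha|!)^2.
\]
The middle expression tends to zero at the boundary of the cube. Extending $h$ by zero therefore gives a smooth function with the same bounds.
\end{proof}

\section{Stability of the EIG}\label{app:stability}

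\begin{proof}[Proof of Lemma~\ref{lem:stability}]
All norms are those of $L^2(\pi_0)$. For $t>0$ and independent standard Gaussian vectors $Z_i$, consider the observations
\[
Y_1=\tilde F+Z_1,\qquad Y_2=\sqrt t\,\tilde F+Z_2,\qquad Y_3=\sqrt{1+1/t}\,(F-\tilde F)+Z_3.
\]
Given $\theta$, the combination $(Y_1+\sqrt t\,Y_2)/(1+t)+\sqrt{t/(1+t)}\,Y_3$ is Gaussian with mean $F(\theta)$ and identity covariance. Mutual information does not increase under processing, and it is subadditive over conditionally independent observations. Moreover, every model $V$ satisfies $\EIG(V)=\|V\|^2/2-D_{\rm KL}(\rho_V\,\|\,\phi)\le\|V\|^2/2$. Hence
\[
\EIG(F)\le\EIG(\tilde F)+\frac t2\|\tilde F\|^2+\frac{1+1/t}2\epsilon^2.
\]
Taking the infimum over $t$ gives $\EIG(F)-\EIG(\tilde F)\le\epsilon\|\tilde F\|+\epsilon^2/2$. Exchange $F$ and $\tilde F$, and use $\|\tilde F\|\le\|F\|+\epsilon$.
\end{proof}

\end{document}
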